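# Which Grammar Rules Are Straight Lines? Affixation, Reduplication and the Limits of 2-adic Regression over Narrow Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

2-adic regression models pluralisation by reading words as base-$B$ integers and fitting a line. We determine what such a line can express when the $q$ letters of the alphabet have code points at most $\sqrt B-2$ apart. In UTF-32 this covers every alphabet in the Basic Multilingual Plane. For $q\ge16$, a non-constant line that sends more than $(q-1)^L$ of the $L$-letter strings to strings of one common length must be a copying rule. Such a rule combines affixation, reduplication, reversal of the alphabet and changes at a limited number of positions. The threshold and our bound on the number of positions are both sharp, and the classification holds with weaker constants for $2\le q<16$. Over the same alphabets, a non-linear polynomial that sends a fixed proportion of the $L$-letter strings to strings must have degree at least a constant times $q^L$.

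## 1 Introduction

This paper asks which grammar rules can be written as $y=mx+b$.

Baker and Molla-Aliod (2022) read the UTF-32 encoding of a word as an integer, so that its letters become digits in base $B=2^{32}$. They noticed that English suffix rules then become straight lines, and they fitted lines 2-adically to singular and plural nouns in 1,497 languages.

Suffix rules are not the only lines. Table 1 shows some others, which become available once the length of the word is fixed.

| Process | Example | Line |
|---|---|---|
| Suffix | cat → cats | $y=Bx+115$ |
| Suffix replacement | sky → skies | $y=B^2(x-121)+\langle\text{ies}\rangle$ |
| Letter change | man → men | $y=x+4B$ |
| Prefix (Swahili) | jibu → majibu | $y=x+B^4\langle\text{ma}\rangle$ |
| Reduplication (Indonesian) | buku → buku-buku | $y=(B^5+1)x+45B^4$ |
| Atbash cipher | cat → xzg | $y=219(B^2+B+1)-x$ |

*Table 1: String rules that are lines. Here $\langle w\rangle$ is the integer encoding $w$.*

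The slope of a line can be any number, so one might expect many stranger rules that depend on carries. We prove that there are none, provided that the code points of the alphabet are close enough together and the line sends enough words of one length to words of a common length. The loss function plays no part in the argument, so the result applies however the line was fitted.

## 2 Grammar rules as lines

Fix an integer base $B$ and an alphabet $A\subseteq\{1,\dots,B-1\}$ with $q\ge2$ letters. Put $D=\max A-\min A$, and call $A$ **narrow** if
$$D\le\sqrt B-2 .$$
In UTF-32, every alphabet drawn from U+0001 to U+FFFF is narrow.

A **word** is any string over $A$. We identify the words of length $L$ with the set $W_L$ of integers $x=\sum_{i=0}^{L-1}x_iB^i$ with $x_i\in A$. Position 0 holds the last letter.

The **mirror** of a letter $a$ is $\min A+\max A-a$. If $A$ is closed under this operation, the mirror of a word is formed letter by letter. On a–z it is the Atbash cipher.

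Let $S\subseteq W_L$. Take integer offsets $k_1>\dots>k_r$ with $r\ge1$, signs $\varepsilon_j=\pm1$, and a proper subset $I$ of $\{0,\dots,L-1\}$. A map $F:S\to W_{L'}$ is a **copying rule inspecting $I$** if:

1. Membership of $x$ in $S$ depends only on the letters of $x$ at positions in $I$.
2. For each $j$ and each $i\notin I$, the letter of $F(x)$ at position $k_j+i$ is $x_i$ if $\varepsilon_j=1$, and the mirror of $x_i$ if $\varepsilon_j=-1$.
3. All other letters of $F(x)$ depend only on the letters of $x$ at positions in $I$.
4. The copies do not interleave: $k_j+i>k_{j+1}+i'$ for all $j<r$ and $i,i'\notin I$.

For example, "sky → skies" makes one copy and inspects position 0, while "buku → buku-buku" makes two copies and inspects nothing.

### 2.1 Mathematical Challenges

Reduplication has a slope that grows with $L$. We therefore cannot fix a line and let the words become long. The estimates must hold at each length, uniformly in $m$ and $b$.

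It is also not enough to show that $m$ is close to $\pm B^k$, since further copies are hidden in the remainder $m\mp B^k$. There can be any number of copies, and they can overlap. We remove them one at a time, using an entropy inequality that loses nothing from one step to the next.

## 3 Results

Put
$$\theta=\begin{cases}\ln\dfrac{q}{q-1}& \text{if } q\ge16,\\[6pt] 1/21&\text{if } 2\le q\le15.\end{cases}$$

**Theorem 1.** *Let $A$ be narrow, let $L,L'\ge1$, and let $m\ne0$ and $b$ be real. Suppose that*
$$S=\{x\in W_L: mx+b\in W_{L'}\}$$
*has more than $e^{-\theta L}q^L$ elements. Then:*

*(a) $m=\sum_{j=1}^r\varepsilon_jB^{k_j}$, with signs $\varepsilon_j=\pm1$ and integers $k_j$ satisfying $k_j-k_{j+1}>L/2$.*

*(b) On $S$, the line is a copying rule with these offsets and signs, inspecting a set $I$ for which $|S|\le e^{-\theta|I|}q^L$.*

For $q\ge16$, the hypothesis is $|S|>(q-1)^L$ and the bound in (b) is
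$$|S|\le(q-1)^{|I|}q^{L-|I|}.$$
For instance, a non-constant line that sends at least 74% of the eight-letter strings over a–z to strings of one length must be a copying rule. The proof is in Appendix A.

**Corollary 2.** *Let $A$ be narrow. A non-constant map from all of $W_L$ to $W_{L'}$ is a line if and only if it is a concatenation*
$$x\mapsto w_0\,x^{(1)}\,w_1\cdots x^{(r)}\,w_r ,$$
*where the $w_j$ are fixed, possibly empty, words and each $x^{(j)}$ is either always $x$ or always its mirror.*

*Proof.* If $|S|=q^L$, Theorem 1(b) forces $I=\emptyset$. Conversely, the mirror of $x$ is a constant minus $x$, so such a concatenation equals $\sum_j\pm B^{k_j}x$ plus a constant. ∎

Requiring one output length costs little. If a non-constant line sends a proportion $\delta$ of $W_L$ to words of any length, then a single length accounts for a proportion at least $\delta/(8+2\log_2(1/\delta))$. This is Lemma 8.

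### 3.1 Can the bounds be improved?

For $q\ge16$, neither bound in Theorem 1 can be. Let $A$ consist of $q$ consecutive code points, let $J$ be a set of positions, and take $y=x+\sum_{i\in J}B^i$. The output is a word exactly when $x$ avoids the largest letter at every position in $J$. So $|S|=(q-1)^{|J|}q^{L-|J|}$, and all of $J$ must be inspected. When $J$ contains every position, $|S|=(q-1)^L$ and the line is not a copying rule.

Part (a) can also fail at the threshold. In UTF-32, take $A=\{1,2,4,\dots,2^{15}\}$, so that $q=16$. The line $y=2x$ has $|S|=15^L$.

The narrowness condition cannot be relaxed to $D\le\sqrt B+1$. Let $B=s^2$ for an integer $s\ge3$, and take
$$A=\{a,\ a+1,\ a+s,\ a+s+1\}.$$
After subtracting $a$, each letter is a pair of base-$s$ digits from $\{0,1\}$. Multiplication by $s$ shifts the word by half a letter. With a suitable intercept, a line of slope $s$ therefore sends all of $W_L$ into $W_{L+1}$, although $s$ is not of the form in (a).

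### 3.2 Which lines work for words of every length?

Over a narrow alphabet, only suffix rules do.

**Corollary 3.** *Let $A$ be narrow, and fix $m\neq0$ and $b$.*

*If $m$ is not an integer power of $B$, then for all large $L$ the line sends a proportion at most $3e^{-\theta L}$ of $W_L$ to words.*

*If $m$ is an integer power of $B$, there is a $t$ with the following property. Whenever the line sends a sufficiently long word to a word, it does so by replacing the last $t$ letters with a string that depends only on them.*

The proof is in Appendix A.5.

### 3.3 Would a curve do better?

The natural response to these limits is to fit a polynomial. By interpolation, degree $d$ is enough to memorise the plurals of any $d+1$ words. To cover a fixed proportion of $W_L$, a non-linear polynomial can improve on this by at most a constant factor. This holds even if every output that is a word is marked as correct.

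**Theorem 4.** *Let $A$ be narrow, and let $f$ be a real polynomial of degree exactly $d\ge2$. The proportion $\delta$ of $W_L$ that $f$ sends to words, of any lengths, satisfies*
$$\delta\le20q^3\left(\frac d{q^L}\right)^{\theta/(4\ln q)}.$$

Thus $d\ge c\,q^L$, where $c>0$ depends only on $q$ and $\delta>0$. The coefficients of $f$ are unrestricted and may depend on $L$. The proof is in Appendix B.

Both theorems also apply to local regression on the words with a given ending $w$. These have the form $x=uB^{n}+w$, where $n$ is the length of $w$, and we can use $u$ as the variable.

## 4 Related Work

The model and the observation that suffix rules are lines are due to Baker and Molla-Aliod (2022). Baker et al. (2025) extend the fitting theory to several variables and to polynomials. Mihara (2026) proves hardness results, and Salazar et al. (2026) develop optimisers. Martins (2025) remarks that $p$-adic regression can be viewed as a sequence-to-sequence problem. We know of no earlier classification of the string maps that it can express over a given alphabet. Anashin (2015) studies a question in the opposite direction, showing that smooth functions computed by finite automata are affine.

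The closest mathematics concerns Cantor sets. Feng and Wang (2009) prove logarithmic commensurability for the ratios of self-embeddings of homogeneous self-similar sets with the open set condition and dimension below 1. Elekes et al. (2010) show that a strongly separated self-similar set meets a similar copy in positive measure only when the intersection has relative interior. Feng et al. (2014) study affine and smooth embeddings. Our Lemma 5 is a finite version of two ideas used in their paper: find a piece all of whose sub-pieces survive, and compare gaps.

Lagarias (2009) and Abram and Lagarias (2014) study the 3-adic integers $x$ for which $x$ and $Mx$ both omit the digit 2. This set has dimension at most $1/2$ when the positive integer $M$ is not a power of 3. For $M=3^k+1$ it has dimension $\log_3\frac{1+\sqrt5}2$, whatever the value of $k\ge1$. Their digit set is not narrow, and we do not improve those bounds.

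These Cantor-set results concern infinite expansions, where the two copies produced by a slope $B^k+1$ always overlap. Reduplication cannot occur there. Theorem 1 works at each finite length, identifies every term of the slope, and gives the exact threshold for $q\geq 16$. Theorem 4 is uniform in the coefficients and has the optimal order of growth in the degree.

## 5 Conclusion

Over a narrow alphabet, the non-constant lines that send all words of one length to words of a common length are exactly the combinations of affixation, reduplication and the Atbash cipher. Lines that succeed less often, down to the threshold of Theorem 1, differ from these only by inspecting a limited number of letters. Non-linear polynomials need degree comparable to the number of words to succeed on a fixed proportion of them.

Our proportions are taken over all strings, so they describe rules that extend to unseen words. A real lexicon is much sparser, and we do not bound accidental fits on it.

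## A Proof that a line through enough pairs of words is a copying rule

There are five steps:

1. The slope begins with $\pm$ a power of $B$ (A.1).
2. An overlap between that term and the remainder costs entropy (A.2).
3. Repeating these two steps determines the whole slope (A.3).
4. The line then acts without carries, which proves Theorem 1 (A.4).
5. The restrictions on lengths can be loosened (A.5).

**Normalisation.** In A.1–A.4 we subtract $\min A$ from every letter of the input and the output. Both lengths are fixed, so this changes only the intercept. The alphabet becomes a set $A_0\subseteq[0,D]$ containing $0$ and $D$. Digits outside a word, including those at negative positions, are $0$.

Appendix B needs the first three steps to tolerate an error, so we prove them under the assumptions in Table 2.

| | Assumption |
|---|---|
| 1 | $S$ is a set of more than $e^{-\theta L}q^L$ strings of length $L$ over $A_0$, read as integers. |
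| 2 | Each $x\in S$ has an associated integer $y=y(x)\ge0$, all of whose digits lie in $A_0$. |
| 3 | $y=mx+b+\eta(x)$, where $m,b$ are real and $\lvert\eta(x)\rvert\le E$ for some $E\ge0$. |

*Table 2: Assumptions for A.1–A.3.*

**Distances.** Put $s=\sqrt B$ and $\rho=D/(B-1)$. Since $1\le D\le s-2$,
$$s\ge3,\qquad(s+2)\rho<1,\qquad \frac{1-\rho}{s}>\rho>\frac1B,\qquad D+\rho=\rho B.\tag{1}$$
An integer $u\geq 0$ with digits in $A_0$ satisfies $0\le u\bmod B^p<\rho B^p$ for every integer $p$. Congruence of reals modulo $B^p$ means that their difference lies in $B^p\mathbb Z$.

Call a real number $\mu$ *large* if $|\mu|>2BE$. Its *exponent* is the integer $k$ with $B^k/s\le|\mu|<sB^k$. Write $\phi_\mu(x)=\mu x+b+\eta(x)$. If $\mu$ is large, $x,x'\in S$ and $p\ge0$, then
$$\phi_\mu(x)-\phi_\mu(x')=\mu B^p\left(\lfloor x/B^p\rfloor-\lfloor x'/B^p\rfloor+t\right)\quad\text{with }|t|<\rho.\tag{2}$$
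This is because the residues of $x$ and $x'$ modulo $B^p$ differ by at most $\rho(B^p-1)$, and $|\eta(x)-\eta(x')|/|\mu|<1/B<\rho$.

**Entropy.** Let $X$ be uniform on $S$, and let $H$ denote Shannon entropy with natural logarithms. For $0\le i<L$ put
$$\Delta_i=\ln q-H(X_i\mid X_{>i})\ge0.$$
By the chain rule,
$$\sum_i\Delta_i=\ln\frac{q^L}{|S|}<\theta L.\tag{3}$$

Finally, put $\kappa=\ln\frac{3q^2}{2q^2+1}$. We have
$$\theta\le\ln\frac q{q-1}\qquad\text{and}\qquad6\theta\le\kappa.\tag{4}$$
For $q\le15$ these follow from $\ln\frac q{q-1}>\frac1q$ and $\kappa\ge\ln\frac43>\frac6{21}$. For $q\ge16$ they follow from $\kappa\ge\ln\frac{768}{513}>0.4>6\ln\frac{16}{15}$.

### A.1 The slope must begin with a power of $B$

**Lemma 5.** *Let $\mu$ be large, with exponent $k$ and sign $\varepsilon$. Suppose that $y\equiv\phi_\mu(x)\pmod{B^K}$ on $S$ for some integer $K$, and that some position $i<K-k$ has $\Delta_i<\theta$. Then $k>-L$ and $|\mu-\varepsilon B^k|<B^k/s$.*

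*Proof.* By (4), $H(X_i\mid X_{>i})>\ln(q-1)$. So $S$ contains $q$ words that agree above position $i$ and have different letters at position $i$.

Take two of them, $x$ and $x'$, with $x_i>x'_i$, and put $\lambda=\mu/B^k$. Reduce the congruence modulo $B^{k+i+1}$, apply (2) with $p=i$, and divide by $B^{k+i}$. This gives
$$y_{k+i}-y'_{k+i}+t'\equiv\lambda(x_i-x'_i+t)\pmod B,\qquad |t|,|t'|<\rho.$$
The two sides differ by less than $(1+s)(D+\rho)=(1+s)\rho B<B$, so they are equal.

The right side has sign $\varepsilon$ and absolute value greater than $(1-\rho)/s>\rho$. Hence $\varepsilon(y_{k+i}-y'_{k+i})>0$. On our $q$ words, the map $x_i\mapsto y_{k+i}$ is therefore a strictly monotone bijection of $A_0$.

Digits at negative positions vanish, so $k+i\ge0$ and $k>-L$.

Now choose $x_i=D$ and $x'_i=0$. The bijection sends endpoints to endpoints, so $\varepsilon D+t'=\lambda(D+t)$. Thus
$$|\lambda-\varepsilon|<\frac{2\rho}{D-\rho}=\frac2{B-2}<\frac1s.\qquad∎$$

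### A.2 Overlapping copies must cost entropy

We use the classical fact that a set of $q$ integers has at most
$$\frac{2q^3+q}3=q^3e^{-\kappa}\tag{5}$$
solutions of $a_1+a_2=a_3+a_4$.

To see this, count the solutions that involve the largest element. There are $4(q-1)+1$ in which it occurs on both sides. Otherwise it occurs exactly once, and its partner is smaller than both elements on the other side, which allows at most $4\binom{q-1}2$ solutions. The total is at most $2q^2-2q+1$, and (5) follows by induction.

**Lemma 6.** *Let $\mu=\varepsilon B^k+\nu$, where $\varepsilon=\pm1$, $k$ is an integer, and $\nu$ is large with exponent $k-g$ for some $g\ge1$. Suppose that $y\equiv\phi_\mu(x)\pmod{B^K}$ on $S$. If $1\le n\le\min(K-k,\,L-g)$, then*
$$n\kappa\le\sum_{i=0}^{n-1}\left(\Delta_{g+i}+2\Delta_i\right).$$

*Proof.* For $0\le i<n$, put $z_i=y_{k+i}-\varepsilon x_i$. We draw two conclusions from
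$$\phi_\nu(x)\equiv y-\varepsilon B^kx\pmod{B^K}.\tag{6}$$

*First, $z_i$ is determined by the letters $x_{\ge g+i}$.* Suppose that $x,x'\in S$ agree at these positions. By (2),
$$|\phi_\nu(x)-\phi_\nu(x')|<s\rho B^{k+i}.$$
By (6), this difference is congruent modulo $B^{k+i+1}$ to $B^{k+i}(z_i-z'_i+t)$ for some $|t|<2\rho$. The integer $z_i-z'_i$ is therefore within $(s+2)\rho<1$ of a multiple of $B$. As $|z_i-z'_i|\le2D<B$, it is zero.

*Second, $z_0,\dots,z_{n-1}$ and $x_{\ge g+n}$ together determine $x_{\ge g}$.* Suppose that $x,x'\in S$ share these data. By (6),
$$\phi_\nu(x)-\phi_\nu(x')\equiv(y\bmod B^k)-(y'\bmod B^k)\pmod{B^{k+n}}.$$
The left side has absolute value below $s\rho B^{k+n}$ by (2), and the right side below $\rho B^k$. By (1), the two sides are equal. If $x$ and $x'$ differed at a position $\ge g$, then (2) would give
$$|\phi_\nu(x)-\phi_\nu(x')|>(1-\rho)B^k/s>\rho B^k,$$
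which is a contradiction.

Now write $Z_i=z_i(X)$, and let $R(z)$ count the $a\in A_0$ with $z+\varepsilon a\in A_0$. For either sign, $\sum_zR(z)^2$ is the number of solutions bounded in (5).

Since $g\ge1$, the first conclusion shows that $X_{>i}$ determines $Z_i$. This leaves at most $R(Z_i)$ possibilities for $X_i$. By Jensen's inequality,
$$
H(Z_i)+2H(X_i\mid X_{>i})\le\sum_z\Pr(Z_i=z)\ln\frac{R(z)^2}{\Pr(Z_i=z)}\le\ln\sum_zR(z)^2\le3\ln q-\kappa .
$$
So $H(Z_i)\le\ln q-\kappa+2\Delta_i$. The second conclusion now gives
$$
\begin{aligned}
n\ln q-\sum_{i<n}\Delta_{g+i}&=H(X_g,\dots,X_{g+n-1}\mid X_{\ge g+n})\\
&\le\sum_{i<n}H(Z_i)\\
&\le n\ln q-n\kappa+2\sum_{i<n}\Delta_i.\qquad∎
\end{aligned}
$$

### A.3 The slope must be a sparse sum of powers of $B$

For $0\le N<L/2$, let $O_N$ be the set consisting of the lowest $N$ and the highest $N$ positions.

**Proposition 7.** *Under the assumptions of Table 2,*
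$$m=\sum_{j=1}^r\varepsilon_jB^{k_j}+m^*$$
*for some $r\ge0$, signs $\varepsilon_j$, integers $k_j$ and $|m^*|\le2BE$. For $1\le j<r$, the gap $g_j=k_j-k_{j+1}$ exceeds $L/2$, and $N_j=\max(0,L-g_j)$ satisfies*
$$\sum_{i\in O_{N_j}}\Delta_i\ge2\theta N_j.\tag{7}$$

*Proof.* Start with $m_1=m$. If $m_j$ is not large, stop with $r=j-1$ and $m^*=m_j$. Otherwise let $k_j$ and $\varepsilon_j$ be its exponent and sign, and put $m_{j+1}=m_j-\varepsilon_jB^{k_j}$.

We may assume that $m_1$ is large. Set $k_0=k_1+L$. We show by induction that each large $m_j$ reached by this process has three properties:

1. $y\equiv\phi_{m_j}(x)\pmod{B^{k_{j-1}}}$ on $S$.
2. $k_{j-1}-k_j>L/2$.
3. Some position $i<k_{j-1}-k_j$ has $\Delta_i<\theta$.

For $j=1$, the first two are immediate and the third follows from (3).

Suppose that they hold for $j$. Lemma 5 gives $k_j>-L$ and $|m_{j+1}|<B^{k_j}/s$. If $m_{j+1}$ is large, it follows that $g_j\ge1$. Property 1 for $j+1$ holds because $k_j<k_{j-1}$ and $\varepsilon_jB^{k_j}x$ is a multiple of $B^{k_j}$.

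If $g_j\le L/2$, we can apply Lemma 6 with $\mu=m_j$, $K=k_{j-1}$ and $n=\lceil L/2\rceil$. With (3) and (4), it gives
$$\kappa L/2\le3\sum_i\Delta_i<3\theta L\le\kappa L/2,$$
which is impossible. This proves property 2.

Thus $N_j<L/2$. If $N_j=0$, then (7) is trivial. Otherwise, apply Lemma 6 with $n=N_j$. The two ranges of positions in that lemma are disjoint and their union is $O_{N_j}$. Hence
$$\sum_{i\in O_{N_j}}\Delta_i\ge\kappa N_j/2\ge2\theta N_j,$$
which is (7).

By (3) and (7), the $\Delta_i$ at the remaining $L-2N_j$ positions sum to less than $\theta(L-2N_j)$. One of these positions has $\Delta_i<\theta$, and it satisfies $i<L-N_j\le g_j$. This proves property 3.

The integers $k_j$ decrease strictly and exceed $-L$, so the process stops. ∎

### A.4 The line must act without carries

We use the following uniqueness property.

**(U)** If a finite sum $\sum_pa_pB^p$ vanishes, and the $a_p$ are integers with $|a_p|<B$, then every $a_p$ is zero.

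Indeed, the lowest non-zero coefficient would have to be divisible by $B$.

*Proof of Theorem 1.* Proposition 7 with $E=0$ gives (a), and $r\ge1$ because $m\ne0$.

For $x\in S$ and $p\in\mathbb Z$, put
$$c_p(x)=y_p-\sum_j\varepsilon_jx_{p-k_j}.$$
Then $\sum_pc_p(x)B^p=y-mx=b$. Since $k_j-k_{j+2}>L$, at most two letters of $x$ occur in $c_p(x)$. Hence $|c_p(x)-c_p(x')|\le3D<B$ for $x,x'\in S$. By (U), $c_p(x)$ is a constant $c_p$.

It follows that a word $x$ lies in $S$ if and only if, for every $p$,
$$c_p+\sum_j\varepsilon_jx_{p-k_j}\in\begin{cases}A_0&\text{if }0\le p<L',\\ \{0\}&\text{otherwise.}\end{cases}\tag{8}$$
In that case the left side is $y_p$.

Let $N$ be the largest $N_j$, or $0$ if $r=1$. All gaps are at least $L-N$. So if $i\notin O_N$, then $x_i$ is the only letter of $x$ in each of the $r$ conditions (8) that involve it. Call such a position *free* if every letter of $A_0$ satisfies these $r$ conditions. Let $I$ consist of $O_N$ together with all the other positions that are not free.

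At a position $i\in I\setminus O_N$, some letter never occurs in $S$, so $\Delta_i\ge\theta$ by (4). Adding (7) gives
$$\theta|I|\le\sum_{i\in I}\Delta_i\le\ln\frac{q^L}{|S|}<\theta L.$$
This is the bound in (b), and it shows that $I$ is a proper subset.

At a free position $i$, we have $0\le k_j+i<L'$ and $c_{k_j+i}+\varepsilon_jA_0=A_0$ for each $j$. Comparing smallest elements gives $y_{k_j+i}=x_i$ when $\varepsilon_j=1$, and $y_{k_j+i}=D-x_i$ when $\varepsilon_j=-1$. This is condition 2 for a copying rule.

Every other expression in (8) involves only positions in $I$, which gives conditions 1 and 3. Two free positions differ by less than $L-2N$, which is at most every gap. This gives condition 4. ∎

### A.5 Loosening the restrictions on length

We now return to the original alphabet $A$. We use a second elementary fact.

**(C)** For an integer $j\ge0$, an interval of length less than $B^j$ contains at most $q^j$ words of any one length.

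This holds because those words are distinct modulo $B^j$.

**Lemma 8.** *If a non-constant line sends a proportion $\delta>0$ of $W_L$ to words, then it sends a proportion at least $\delta/(8+2\log_2(1/\delta))$ to words of one common length.*

*Proof.* Let $\ell$ be the greatest output length. If only the lengths $\ell$ and $\ell-1$ occur, we are done. Otherwise
$$|m|B^L>B^{\ell-1}-B^{\ell-2}>B^{\ell-2}.$$
For $0\le u\le L$, the inputs whose outputs have length at most $\ell-2-u$ then differ by less than $B^{L-u}$. By (C), there are at most $q^{L-u}$ of them.

Let $u=\lceil\log_2(2/\delta)\rceil$. If $u\le L$, the lengths from $\ell-1-u$ to $\ell$ account for a proportion at least $\delta/2$. If $u>L$, the same count with $L$ in place of $u$ shows that at most $L+3\le u+2$ lengths occur. In both cases, one length accounts for at least $\delta/(2u+4)$, which gives the claim. ∎

*Proof of Corollary 3.* If $m<0$, long words have negative images. If $m>0$ and $L$ is large, the images of $W_L$ lie between $mB^{L-1}/2$ and $2mB^L$, so they have at most three lengths.

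Suppose that the proportion exceeds $3e^{-\theta L}$ for infinitely many $L$. Then Theorem 1(a) holds for infinitely many $L$, and by (U) it gives the same expansion of $m$ each time. Its gaps exceed $L/2$ for all these $L$, so it has only one term and $m=B^k$.

Now let $m=B^k$, and choose $n\ge\max(k,0)$ with $|b|<B^n$. If $x$ is a long word and $y=B^kx+b$ is a word, then $\lfloor y/B^n\rfloor$ and $\lfloor x/B^{n-k}\rfloor$ differ by at most 1. Neither is divisible by $B$, since letters are non-zero. They therefore agree except possibly in their last digit.

So only the last $t=n+1-k$ letters of $x$ are replaced. Their replacement is $y\bmod B^{n+1}=B^k(x\bmod B^t)+b$. ∎

## B Proof that a non-linear polynomial needs a large degree

There are three steps:

1. On most blocks of words, $f$ and $f''$ vary by a bounded factor (B.1).
2. Inside such a block, $f'$ is rarely close to a slope allowed by Proposition 7 (B.2).
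3. Adding the contributions proves Theorem 4 (B.3).

Put $h=\lfloor\frac14\log_q(q^L/d)\rfloor$. If $h\le0$, the claimed bound exceeds 1, so assume $h\ge1$. Note that $h\le L/4$.

### B.1 Most blocks are far from the zeros of $ff''$

For $v\in W_{L-3h}$, the *block* of $v$ is the set of words in $W_L$ that begin with $v$. It lies in the interval $J_v=[vB^{3h},(v+1)B^{3h}]$.

The polynomial $ff''$ has fewer than $2d$ complex zeros $\zeta$, counted with multiplicity. Put
$$\omega_\zeta(v)=\min\left(1,\frac{B^{3h}}{\operatorname{dist}(\zeta,J_v)}\right),$$
and call the block *bad* if $\sum_\zeta\omega_\zeta(v)\ge1$.

For $j\ge0$, the $v$ with $\operatorname{dist}(\zeta,J_v)\le B^{3h+j}$ lie in an interval of length $2B^j+1<B^{j+1}$. By (C), there are at most $q^{j+1}$ of them. Since $q\le B/2$,
$$\sum_v\omega_\zeta(v)\le q+\sum_{j\ge0}q^{j+2}B^{-j}\le3q^2.$$
There are therefore at most $6q^2d$ bad blocks. Their share of $W_L$ is at most
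$$6q^2d\,q^{3h-L}\le6q^{2-h}.\tag{9}$$

If a block is not bad, then $\sum_\zeta|x-\zeta|^{-1}<B^{-3h}$ throughout $J_v$. This sum bounds the logarithmic derivatives of both $f$ and $f''$. Each of them therefore keeps its sign on $J_v$ and varies by a factor less than 3. In particular, the words among the values of $f$ on this block have at most two lengths.

### B.2 Few tangents have an allowed slope

Fix a block that is not bad, and let $M=\max_{J_v}|f''|>0$. Divide the block into $q^{2h}$ *sub-blocks* $\{wB^h+u:u\in W_h\}$, where $w\in W_{L-h}$ begins with $v$. Call $w$ *rich* if $f$ sends more than a proportion $2e^{-\theta h}$ of its sub-block to words.

For rich $w$, more than $e^{-\theta h}q^h$ words of the sub-block go to words of one length. Taylor's theorem gives
$$|f(wB^h+u)-f(wB^h)-f'(wB^h)u|\le\tfrac12MB^{2h}.$$
After the normalisation of Appendix A, Table 2 holds with length $h$, slope $f'(wB^h)$ and $E=\frac12MB^{2h}$.

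Put $T=2BE=MB^{2h+1}$. Apply Proposition 7, and discard the terms with $B^{k_j}\le T$, whose absolute values sum to at most $2T$. We obtain
$$|f'(wB^h)-\sigma_w|\le3T,\tag{10}$$
where $\sigma_w$ is a possibly empty signed sum of powers of $B$. These powers all exceed $T$, and their exponents are more than $h/2$ apart.

**Few values of $\sigma_w$ occur.** For rich $w$ and $w'$ in this block,
$$|\sigma_w-\sigma_{w'}|\le MB^{3h}+6T\le7MB^{3h}.$$
If $k$ is the highest exponent at which the two sums differ, then
$$|\sigma_w-\sigma_{w'}|\ge B^k\left(1-\frac2{B-1}\right)\ge\frac34B^k.$$
Hence $B^k<MB^{3h+2}$. The sums can therefore differ only at exponents $k$ with
$$MB^{2h+1}<B^k<MB^{3h+2}.$$
There are at most $h+1$ such exponents, and they are consecutive. Because of its gaps, each sum uses at most two of them. So $\sigma_w$ takes at most $(2h+3)^2$ values.

**Each value comes from few $w$.** If $\sigma_w=\sigma_{w'}$, then (10) and the mean value theorem give
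$$\tfrac13M\,|w-w'|\,B^h\le6T.$$
Thus $|w-w'|\le18B^{h+1}<B^{h+3}$. By (C), at most $q^{h+3}$ rich $w$ share a value.

The proportion of sub-blocks that are rich is therefore at most
$$(2h+3)^2q^{3-h}.\tag{11}$$

### B.3 Adding the contributions

The bad blocks are covered by (9) and the rich sub-blocks by (11). In every other sub-block, a proportion at most $2e^{-\theta h}$ is sent to words. Hence
$$\delta\le6q^{2-h}+(2h+3)^2q^{3-h}+2e^{-\theta h}.$$
We have $q\ge2$, $e^\theta\le16/15$, and $(2h+3)^2(8/15)^h\le15$ for all integers $h\ge1$. It follows that
$$\delta\le\left(3+15+\tfrac14\right)q^3e^{-\theta h}\le\frac{73}4\cdot\frac{16}{15}\,q^3\left(\frac d{q^L}\right)^{\theta/(4\ln q)}\le20q^3\left(\frac d{q^L}\right)^{\theta/(4\ln q)}.$$
This proves Theorem 4. ∎
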